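# Evolution towards the Maximum Clique is EXPTIME-Hard to Predict

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-known heuristic for the maximum clique problem follows the replicator dynamics for the regularized Motzkin–Straus program, starting at the barycentre of the simplex. We prove that it is EXPTIME-hard to decide whether this trajectory, computed exactly, ends in a maximum clique. The result holds for unweighted graphs, in discrete and in continuous time, with regularization parameter ½ or 0, and even if the maximum clique is unique and supplied with the input. Hence no polynomial-time algorithm predicts the outcome, and this conclusion needs no unproved hypothesis. On the same graphs, the trajectory needs time at least $2^{2^{n^c}}$ to approach any clique, where $n$ is the number of vertices and $c>0$. The proof uses the logarithms of nearly extinct frequencies as a memory of exponentially many bits.

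**Key words:** maximum clique; replicator dynamics; selection equation; standard quadratic program; computational complexity

## 1. Introduction

Let $\mathcal G$ be an undirected graph with $n$ vertices and adjacency matrix $A_{\mathcal G}$. We write $'$ for transposition, $e$ for a vector of ones, $S^n=\{x\ge 0: e'x=1\}$ for the standard simplex, and $S_T$ for its face with index set $T$. Motzkin and Straus [10] showed that the clique number of $\mathcal G$ can be read off from the optimal value of

$$x'Ax\to\max!\quad\text{subject to } x\in S^n \tag{1.1}$$

with $A=A_{\mathcal G}$. Bomze [4] proved that for $A=A_{\mathcal G}+\frac12 I$ the local solutions of (1.1) are exactly the barycentres of the maximal cliques. His algorithm, like that of Pelillo [13] for $A_{\mathcal G}$, starts at $x(0)=e/n$ and follows the replicator dynamics

$$x_i(t+1)=x_i(t)\,\frac{(Ax(t))_i}{x(t)'Ax(t)}, \tag{1.2}$$

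whose continuous counterpart is

$$\dot x_i=x_i\,[(Ax)_i-x'Ax]. \tag{1.3}$$

For symmetric non-negative $A$, these systems appear very orderly. The objective never decreases, every trajectory converges, and the limit $z$ of an interior trajectory satisfies $(Az)_i\le z'Az$ for all $i$; see [4, Theorem 1 and Lemma 4] and [9]. In the simulations of [4], a clique is reached quickly and is often a maximum one. An expensive escape step is provided for the remaining cases. It is therefore natural to ask on which graphs evolution alone reaches a maximum clique, and how long it takes.

We show that the first question is EXPTIME-hard, and that the time can be doubly exponential in a power of $n$ (Theorem 9 and Corollary 10). Both statements concern the exact trajectory of (1.2) or (1.3) from the barycentre, with $A=A_{\mathcal G}+\alpha I$ and $\alpha\in\{0,\frac12\}$. Thus predicting the heuristic is provably intractable, which is not known for the clique problem itself.

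Predicting the outcome of a local method is PSPACE-complete in several classical cases, including local search [12] and the simplex method with Dantzig's rule [6]. Such methods cannot be harder to predict, since their states have polynomially many bits. Šíma and Orponen [15] simulated polynomial space by continuous symmetric Hopfield nets, and we borrow their idea of driving a computation by a counter that obeys the Lyapunov function. Replicator dynamics can simulate arbitrary Turing machines if no symmetry is required [2], but then the convergence theory above does not apply.

Slow convergence in potential games was studied in [11] and [1]. The latter paper gives a lower bound of $2^{\Omega(m\log m)}$ for multiplicative weights in $m\times m$ games, and a bound for fictitious play that is doubly exponential in the number of players. Our waiting times grow for the same reason as theirs. The link between replicator and best-response paths is older [7]. Finally, EXPTIME-hardness through iterated $(\max,+)$-circuits is due to Balaji et al. [3], who used it for value iteration.

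Three obstacles have to be overcome here. First, symmetry makes every interaction reciprocal, so that a gate disturbs its own inputs. We avoid this by storing data only in nearly extinct species and writing the circuit into the *inverse* of the interaction matrix. Second, a graph has no weights, and the regularization imposes a parity restriction on the matrices it can imitate. Third, the barycentre has no small coordinates, so the trajectory must create its own memory.

Section 2 treats general quadratic forms. In Section 3 we construct an instance of (1.1) whose trajectories carry out a given computation, and in Section 4 we realize it by a graph. A lemma on circuits is proved in the Appendix.

## 2. Replicator Dynamics on the Logarithmic Scale

In this section and the next, $A$ is a symmetric matrix with entries in $[\frac14,4]$. Its indices are called *species*. One species has the label $0$, and its row has entries in $[0.9,1.1]$. In (1.3) we divide the vector field by $(Ax)_0$, which only reparametrizes time. Define the *depth* of species $i$ as $u_i=-\log x_i$, and its *rate* as

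$$r_i(x)=\log\frac{(Ax)_i}{x'Ax}\quad\text{for (1.2)},\qquad r_i(x)=\frac{(Ax)_i-x'Ax}{(Ax)_0}\quad\text{for (1.3)}.$$

Let $\Delta$ denote the forward difference or the time derivative. Sums over time are to be read as integrals in the continuous case. Both dynamics then take the form $\Delta u=-r(x)$. We have $|r_i|\le5$, and $r_i$ is $100$-Lipschitz for the $\ell_1$-norm $|\cdot|$.

Let $K$ be at least $100$ and at least the order of $A$. Call a set $T$ of species *$K$-stable with equilibrium $z$* if $z\in S_T$ is stationary, with support $\sigma$, and

- $z_i\ge1/K$ for $i\in\sigma$, and $|r_i(z)|\ge1/K$ for all $i\notin\sigma$;
- $r_i(z)<0$ for $i\in T\setminus\sigma$;
- $z'r(x)\ge|x-z|^2/K$ for all $x\in S_T$.

The first lemma says that depths move linearly, with an error that does not depend on the elapsed time.

**LEMMA 1.** *Let $T$ be $K$-stable with equilibrium $z$, and let $\theta\ge1$. Suppose that at time $t_0$ all depths are at most $\theta$ on $T$ and at least $K^{25}\theta$ outside $T$. Let $t_1\le\infty$ be the first later time at which a species outside $T$ has frequency at least $K^{-10}$. Then for all $i$ and all finite $t\in[t_0,t_1]$,*

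$$|u_i(t)-u_i(t_0)+(t-t_0)r_i(z)|\le K^{25}\theta. \tag{2.1}$$

*If $t_1<\infty$, then $|x(t_1)-z|\le 1/(2K^2)$, and the species just mentioned has positive rate at $z$.*

*Proof.* We use the standard Lyapunov function $V=\sum_{i\in\sigma}z_i\log(z_i/x_i)$, cf. [8]. It satisfies $\Delta V=-z'r(x)$, and $|x-z|^2\le2V$ by Pinsker's inequality. If $x$ has mass at most $\zeta$ outside $T$, comparison with a point of $S_T$ within distance $2\zeta$ gives

$$\Delta V\le-|x-z|^2/K+3K\zeta. \tag{2.2}$$

For a period of length $2K^{22}\theta$ after $t_0$, all depths outside $T$ exceed $K^{24}$. Since $V(t_0)\le\theta$, inequality (2.2) forces $|x(t_*)-z|\le K^{-10}$ at some time $t_*$ in this period.

Let $t_2\le t_1$ be finite and such that $|x-z|\le1/(2K^2)$ on $[t_*,t_2)$. On this interval, each $r_i(x)$ with $i\notin\sigma$ has the sign of $r_i(z)$ and modulus at least $1/(2K)$. Hence the mass $\zeta$ outside $\sigma$ is at most $2K^{-9}\psi$, where

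$$\psi(t)=\exp\Big(-\frac{t-t_*}{4K^2}\Big)+\exp\Big(-\frac{t_2-t}{4K^2}\Big).$$

From $\log s\le s-1$ we get $V\le2K|x-z|^2+\zeta$. Therefore $\Delta V\le-V/(2K^2)+8K^{-8}\psi$. As $\Delta\psi\ge-\psi/(4K^2)$, comparison yields $V\le32K^{-6}\psi$ on $[t_*,t_2]$, and so

$$|x-z|\le8K^{-3}\sqrt\psi<1/(2K^2).$$

By induction or continuity, $t_2$ may thus be any finite time in $[t_*,t_1]$. The last estimate shows that $|x-z|$ sums to at most $K$ over $[t_*,t_2]$. This interval contributes at most $K^2$ to the error in (2.1), and $[t_0,t_*]$ contributes at most $20K^{22}\theta$. The remaining assertions follow from the same estimate and the signs of the rates. □

It is easier to design a quadratic function on an orthant than on a simplex. Let

$$F(y)=b'y-\tfrac12y'Cy,\qquad g(y)=b-Cy.$$

Given $\mu,\eta>0$, add a species $0$, border $b$ and $C$ by zeros, and put

$$\ell=e+\eta b,\qquad A_F=\ell\ell'-\frac\eta\mu\,C,\qquad y_i=\frac{x_i}{\mu\,\ell'x}\quad(i\ne0). \tag{2.3}$$

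Then $(A_Fx)_i=(A_Fx)_0\,(1+\eta g_i(y))$.

**LEMMA 2.** *Let all entries of $\eta b$ and $(\eta/\mu)C$ have modulus at most $0.01$. Suppose that $C$ is positive definite on $T$. Let $y^*$ maximize $F$ among the non-negative vectors supported in $T$, and assume $\mu e'y^*\le\frac14$. Then $y^*$ corresponds under (2.3) to a stationary point $z$ for $A_F$. Its rates are $\log(1+\eta g_i(y^*))$ for (1.2) and $\eta g_i(y^*)$ for (1.3). Moreover,*

$$z'r(x)\ge\tfrac12\eta\mu\,(y-y^*)'C(y-y^*)\quad\text{for all }x\in S_{T\cup\{0\}}.$$

*Proof.* Write $a=\ell'x=1/(1-\eta\mu b'y)$, and define $a^*$ likewise from $y^*$. The point $z$ is given by $z_i=\mu a^*y_i^*$ for $i\neq0$. Its stationarity and its rates follow from the Karush–Kuhn–Tucker conditions for $y^*$.

Put $W=(y-y^*)'C(y-y^*)$, $l=-g(y^*)'y\ge0$, $p=y^{*\prime}g(y)$ and $\gamma=\eta g(y)$, so that $|\gamma_i|\le0.03$. Then $(y^*-y)'g(y)=W+l$ and $b'(y^*-y)=p+l$. The latter identity gives $a^*-a=aa^*\eta\mu(p+l)$. Since $z'\gamma=a^*\eta\mu p$, we obtain

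$$(z-x)'\gamma=\eta\mu a\,[\,W+l+(z'\gamma)(p+l)\,]\ge0.99\,\eta\mu W.$$

This settles (1.3). For (1.2) we have $z'r(x)\ge(z-x)'\gamma-\sum_iz_i\gamma_i^2$. If $z_i>0$, then $g_i(y)=-(C(y-y^*))_i$, and the Cauchy–Schwarz inequality gives $\gamma_i^2\le\eta^2C_{ii}W\le0.01\,\eta\mu W$. □

Call a fraction with odd denominator *odd* or *even* according to its numerator. Call a matrix *odd-diagonal* if its diagonal entries are odd and all other entries are even. Call $F$ *odd* if $b$ has odd entries and $C$ is odd-diagonal.

**LEMMA 3.** *Every principal submatrix of an odd-diagonal matrix has an odd-diagonal inverse. If $F$ is odd, $y$ is supported in $\sigma$, and $g(y)$ vanishes on $\sigma$, then $y_i\ne0$ for $i\in\sigma$ and $g_i(y)\ne0$ for $i\notin\sigma$.*

*Proof.* Modulo $2$, the matrix is the identity and $b=e$. Hence all the numbers in question are odd. □

In particular, Lemma 3 applies to $C=2A_{\mathcal G}+I$ and $b=e$. The regularized program therefore always has non-zero principal minors, and no absent vertex is neutral at a stationary point. Our construction has to respect this parity. It must also have small coefficients, which the next lemma provides. Chains of auxiliary variables serve a similar purpose in [5].

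**LEMMA 4.** *Let $F_0$ be odd, with all entries of $b$ and $C$ of modulus at most $2$. In polynomial time one can find $\vartheta\in(\frac13,1]$ and an odd function of the form*

$$F(y,w)=\vartheta F_0(y)-\tfrac12(w-w(y))'H(w-w(y))+\text{const},$$

*whose data $b,C$ are polynomially bounded multiples of $\frac15$. Here all eigenvalues of $H$ are at least $\frac15$, and $w(\cdot)$ is affine, with all coordinates in $[1,17]$ whenever those of $y$ are in $[0,2]$.*

*Proof.* Let $\vartheta$ be a common odd denominator of the data, divided by a suitable power $3^a$. Regard linear monomials as products with a variable fixed at $1$. For each monomial $y_iy_j$ and each $l=1,\dots,a$, introduce a block $w$ of $l+1$ new variables, with

$$H^{-1}=\big[(2/3)^{|k-k'|}\big]_{0\le k,k'\le l},\qquad w(y)=9e-H^{-1}p,\qquad p=(2y_i,0,\dots,0,2dy_j)'.$$

The digit $d\in\{0,\pm1\}$ is chosen below. The matrix $5H$ is tridiagonal, with diagonal $9,13,\dots,13,9$ and adjacent entries $-6$, and $H^{-1}$ has norm at most $5$. The block contributes

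$$-\tfrac12(w-9e)'H(w-9e)-(w-9e)'p-2y_i^2-2d^2y_j^2-4d(2/3)^ly_iy_j .$$

All parities are as required. Choose the digits for $l=a,a-1,\dots,1$ in turn, so that the denominator of the coefficient of $y_iy_j$ ceases to be divisible by $3^l$. □

The new variables are called *auxiliary*. Suppose that they are all added to a set $T$ on which $F_0$ is strictly concave and has a maximizer $y^*\le 2e$. Then $F$ is strictly concave on the enlarged set, its maximizer is $(y^*,w(y^*))$, and the old gradient at the maximizer is multiplied by $\vartheta$.

## 3. A Standard Quadratic Program which Computes

Fix a language $\mathcal L\in$ EXPTIME and a sufficiently long word $\omega$. From now on, "polynomial" refers to the length $|\omega|$.

A *network* consists of layers $L_1,\dots,L_N$ of *nodes*, indexed modulo $N\ge4$. Each node in $L_{k+1}$ has parents in $L_k$ and is of one of two kinds:

- a *max node* has one or two parents, and is called a *copy* if it has one;
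- a *mean node* has two parents, which have no other child.

For $c\in[\frac12,\frac34]$ put $M_c(\xi,\xi')=\min(\xi,\xi')+c|\xi-\xi'|$. In one *phase*, values on $L_k$ produce values on $L_{k+1}$. A max node receives $-\max$ of the values of its parents, and a mean node receives $-M_c$ of them.

Lemma 11 in the Appendix constructs in polynomial time a network, a polynomially bounded $m\ge|\omega|$ with $N\mid 2^{m-1}$, and initial values in $\{0,1\}$ on $L_1$. It also supplies two copies $w_+,w_-\in L_1$, none of whose children is a mean node, with the following property for every $c$:

(∗) The values of $w_+$ and $w_-$ agree before phase $2^{m-1}$. After that phase they differ by at least $6^{-2^{m-1}}$, and $w_-$ has the larger value if and only if $\omega\in\mathcal L$.

Let $q\equiv1\pmod 4$ be polynomially bounded and at least $1000$ times the number of nodes. Put $\kappa=1/q$ and $\Gamma=5^{m+3}q$.

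The network is driven by a clock with *gears* $0,\dots,m$. Gear $m$ has positions $1,2,3,4$, and the other gears have positions modulo $4N$. Each pair $(j,a)$ of a gear and a position is a *clock species*. Position $a$ of gear $j$ is *compatible* with position $i$ of gear $j+1$ if

$$i=2k\ \text{ and }\ a=4k,\qquad\text{or}\qquad i=2k+1\ \text{ and }\ a\in\{4k,\dots,4k+4\}.$$

Put $p_{(j,a)}=5^j(a\bmod4)$ for $j<m$, and $p_{(m,a)}=5^ma$. Define a symmetric matrix $P$ on the clock species as follows. Its entry is $4\cdot5^j$ for the pairs $(j,4k+4),(j+1,2k+1)$. It is $-\Gamma$ for incompatible positions of adjacent gears, and for positions of one gear that are neither equal nor adjacent. All other entries are zero.

A *configuration* $\sigma$ consists of one position of each gear, with adjacent gears compatible. If $v\notin\sigma$, and $u\in\sigma$ belongs to the same gear, put

$$\operatorname{gain}(v,\sigma)=p_v-p_u+\sum_{w\in\sigma}(P_{vw}-P_{uw}).$$

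Let $\sigma_0$ have gear $m$ at $1$ and all other gears at $0$.

**LEMMA 5.** *There is a sequence $\sigma_0,\sigma_1,\dots$ of fewer than $\Gamma$ configurations, ending when gear $m$ reaches $4$, in which $\sigma_{s+1}$ arises from $\sigma_s$ by advancing one gear to a position $v_{s+1}$, and:*

(a) *$1\le\operatorname{gain}(v_{s+1},\sigma_s)\le5^m$, and all other gains at these configurations are at most $-1$;*

(b) *$\operatorname{gain}(v_{s+1},\sigma_{s-1})\le-\Gamma/2$;*

(c) *gear $0$ makes $4\cdot2^{m-1}$ steps while gear $m$ is at $1$, makes as many while gear $m$ is at $3$, and is at $0$ whenever gear $m$ moves.*

*Proof.* Call gear $j<m$ *driven* if gear $j+1$ is at some $2k+1$ and gear $j$ is not at $4k+4$. Call gear $m$ driven unless it is at $4$. Advancing gear $j$ preserves compatibility exactly if $j$ is driven and gear $j-1$, if there is one, is not. A gear that is not driven has an even position, so no lower gear is driven. Hence the lowest driven gear is the only one that can advance.

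Its gain is $5^j$ or $5^j-4\cdot5^{j-1}$, and these gains add up to $3\cdot5^m$ along the sequence. A compatible backward step reverses an advance, so its gain is at most $-1$. Any other change incurs a penalty and has gain at most $-\Gamma+6\cdot5^m\le-\Gamma/2$. This proves (a).

It also proves (b). Indeed, seen from $\sigma_{s-1}$, the position $v_{s+1}$ is either two steps ahead or an incompatible advance.

Finally, each odd position of a gear causes four steps of the gear below, and two of these lead to odd positions. Together with $N\mid2^{m-1}$, this gives (c). □

We now couple the clock to the nodes. Let $Z$ be the symmetric matrix on the nodes with unit diagonal, entry $-4\kappa$ between a max node and a parent, entry $-2\kappa$ between a mean node and a parent, and zeros elsewhere. Let $G_{vw}$ be $1$ for nodes in the same layer, $-1$ for nodes in consecutive layers, and $0$ otherwise. Let $\varepsilon$ be the reciprocal of a large odd integer, and put

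$$\rho=\varepsilon^3,\qquad \beta_0=\frac{\rho(1-3\kappa)}2,\qquad \lambda=\frac{\rho(1+3\kappa)}{2(1+2\varepsilon^2)}.$$

Since $q\equiv1\pmod4$, the number $\beta_0$ is odd and $\lambda$ is even.

Each clock species $u$ sends a signal $\beta^u$, which is a vector indexed by the nodes:

- for $u=(0,a)$ with $4k-3\le a\le4k$, it is $1$ on $L_k$, $-1$ on $L_{k+1}$, and $0$ elsewhere;
- for $u=(m,1)$, it is $8$ outside $L_1$, and on $L_1$ it is $-8$ or $-16$ according as the initial value is $0$ or $1$;
- all other signals are zero.

Write $\beta(y)=\beta_0e+\lambda\sum_uy_u\beta^u$, and let a bar denote the part of a vector that belongs to the nodes. Up to an additive constant, define

$$\begin{aligned}F_0(y)={}&\sum_u(1+2\varepsilon^2p_u)y_u-\frac{1-\varepsilon^3}2\sum_j\Big(\sum_ay_{(j,a)}\Big)^2-\frac{\varepsilon^3}2\sum_uy_u^2+\varepsilon^2\sum_{u,v}P_{uv}y_uy_v\\&-\tfrac12\,(\bar y-\beta(y))'(Z-\lambda^2G)^{-1}(\bar y-\beta(y)),\end{aligned}\tag{3.1}$$

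where $u,v$ range over the clock species. By Lemma 3, $F_0$ is odd. Its gradient $g$ satisfies

$$\bar y=\beta(y)-(Z-\lambda^2G)\,\bar g. \tag{3.2}$$

Call $\sigma_s$ *loading* if gear $m$ is at $1$. Otherwise call it *$k$-active* if gear $0$ is at $4k-3$, and *$k$-holding* if gear $0$ is at $4k-2$, $4k-1$ or $4k$.

**LEMMA 6.** *One can choose $\varepsilon$, of polynomial bit length, so that the following holds. Let $Q$ be a set of nodes, and let $T$ be $\sigma_s\cup Q$ or $\sigma_{s-1}\cup\sigma_s\cup Q$. Then $F_0$ is strictly concave on $T$. Its non-negative maximizer $y^*$ on $T$ satisfies $y^*\le2e$. Call $v$ absent if $y_v^*=0$, and write $g=g(y^*)$.*

(a) *We have $|y_u^*-1|\le0.01$ on $\sigma_s$. Every other clock species $v$ is absent, and $|g_v/(2\varepsilon^2)-\operatorname{gain}(v,\sigma_s)|\le\frac12$.*

(b) *If $\sigma_s$ is loading, the absent nodes are those in $L_1$ and those outside $Q$. We have $-9\rho\le g_v\le-\rho$ on $L_1$, and $g_v\ge\rho$ for the other absent nodes. If only $L_1$ is absent, then $g_v$ on $L_1$ depends only on the initial value of $v$, and it is smaller by at least $3\rho$ for the value $1$.*

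(c) *Let $\sigma_s$ be $k$-active. Call $w\in L_{k+1}$ dead if it is a max node with all parents in $Q$, or a mean node with some parent in $Q$. Suppose that every node outside $Q$ is dead or lies in $L_k$. Then the absent nodes are those of $L_k\setminus Q$, with $g_v=\rho$, and the dead ones, with $g_w=-3\kappa\rho$. The only exception to these values is a mean node $w$ with exactly one absent parent $v$, for which*

$$g_v=\rho_1:=\frac{1-6\kappa^2}{1-4\kappa^2}\,\rho,\qquad g_w=-\rho_2:=-\frac{\kappa\rho}{1-4\kappa^2}.$$

(d) *If $\sigma_s$ is $k$-holding and $Q$ contains all nodes outside $L_{k+1}$, then the absent nodes are those of $L_{k+1}$. They share a common value $g_v\in[-4\kappa\rho,-2\kappa\rho]$.*

*Proof.* The constants in the $O$-terms of this proof are bounded by a fixed power of $\Gamma$, so a polynomial bit length suffices for $\varepsilon$.

(a) On $\sigma_{s-1}\cup\sigma_s$, use as coordinates $y_{v_s}$ and the vector $\xi$ of gear totals. Since $P$ vanishes on adjacent positions of a gear, its contribution to (3.1) is $O(\varepsilon^2)(|\xi|^2+|\xi||y_{v_s}|)$. This is dominated by the negative terms of order $|\xi|^2$ and $\varepsilon^3y_{v_s}^2$. The second line of (3.1) is concave, and strictly concave in $\bar y$. Hence $F_0$ is strictly concave on $T$.

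Now maximize on $\sigma_s\cup Q$. The vector $\bar y$ is a projection of $\beta(y)$ onto a cone, so $\bar y$ and $\bar g$ are $O(|\beta(y)|)$. The second line of (3.1) adds $-\lambda(\beta^u)'\bar g$ to $g_u$. It follows that $y_u^*=1+O(\varepsilon^2)$ on $\sigma_s$ and $\bar y^*=O(\rho)$. If $v\notin\sigma_s$ and $u\in\sigma_s$ belong to the same gear, then

$$g_v=g_v-g_u=2\varepsilon^2\operatorname{gain}(v,\sigma_s)+O(\varepsilon^3).$$

This is negative for the species in $\sigma_{s-1}\setminus\sigma_s$. Thus $y^*$ is the maximizer for both choices of $T$.

For the remaining parts it suffices, by uniqueness, to solve (3.2) with the proposed absent set and to check the signs. Note that the absolute row sums of $Z-\lambda^2G-I$ are at most $0.005$.

(b) The entries of $\beta(y^*)/\rho$ lie in $[3.8,5.2]$ outside $L_1$, and in $[-8.2,-2.8]$ on $L_1$. Both $g_v$ for absent nodes and $y_v^*$ for the others are within $0.05\rho$ of $\beta_v(y^*)$, so the signs are correct. On $L_1$ the matrix in (3.2) is $I-\lambda^2ee'$, which gives the last assertion.

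(d) Here $\beta(y^*)$ has a common value $-3\kappa\rho+O(\varepsilon^2\rho)$ on $L_{k+1}$, and it is at least $\rho/3$ elsewhere. The same argument applies.

(c) The position $u=(0,4k-3)$ has $p_u=1$, and $P_{uw}=0$ for all $w\in\sigma_s$. Hence $y_u^*=1+2\varepsilon^2-\lambda(\beta^u)'\bar g$ holds exactly. Substitution in (3.2) gives

$$\bar y=\tilde\beta-\big(Z-\lambda^2G+\lambda^2\beta^u(\beta^u)'\big)\bar g,$$

where $\tilde\beta$ equals $\rho$ on $L_k$, $-3\kappa\rho$ on $L_{k+1}$, and $\beta_0$ elsewhere. On $L_k\cup L_{k+1}$ the two terms with $\lambda^2$ cancel.

Restricted to the proposed absent set, $Z$ is the identity, apart from a $2\times2$ block with off-diagonal entry $-2\kappa$ for each exceptional pair. Solving gives the stated gradients. A node of $L_{k+1}$ that is not dead has mass at least $-3\kappa\rho+4\kappa\rho>0$. Every other present node has mass at least $\beta_0-0.01\rho>0$. □

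Apply Lemma 4 to $F_0$, and let $\nu$ be the number of variables of the resulting function $F$. These variables and the species $0$ form the *core*. Let $T_0$ consist of $0$, $\sigma_0$ and the auxiliary species.

Put $\mu=1/(100\nu+1)$, and let $h\ge\nu$ be an odd integer, to be fixed below. We choose $\eta$, and then $\delta$, as sufficiently high fixed powers of $1/h$. In particular, the entries of $\eta b$ and $(\eta/\mu)C$ have modulus at most $\mu/h^2$, and $\delta\le h^{-4}$.

On $T_0\setminus\{0\}$, the least eigenvalue of $C$ is at least inverse polynomial, by (3.1) and Lemma 4. If $e'd=0$, then $d'A_Fd=\eta^2(b'd)^2-(\eta/\mu)d'Cd$. We may therefore also require

$$x'A_Fx\le z^{0\prime}A_Fz^0-|x-z^0|^2/K_0\quad\text{on }S_{T_0}, \tag{3.3}$$

where $z^0$ is the equilibrium of $T_0$, and $K_0$ is a fixed power of $h$ that does not depend on $\delta$.

The matrix $A$ equals $A_F$ on the core. We add two *output* species $Y_\pm$ and *starting* species $o_0,\dots,o_{h-1}$, and write $o_h=0$. The outputs and the core species outside $T_0$ are called *dormant*. Let $[\cdot]$ denote an indicator, and put $\pi_{ij}=2(i+j)-(i-j)^2$. Define

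$$\begin{aligned}
A_{Y_\pm v}&=2A_{w_\pm v}-1-\mu/9+\tfrac23[v=(m,4)]&&\text{for $v$ in the core},\\
A_{o_iv}&=A_{0v}-\tfrac23[v\text{ dormant}]&&\text{for }i<h,\ v\notin\{o_0,\dots,o_h\},\\
A_{o_io_j}&=1+2\delta(\pi_{ij}-\pi_{hh})-\delta^2[i\ne j]&&\text{for }0\le i,j\le h.
\end{aligned}\tag{3.4}$$

Finally, put $A_{Y_+Y_-}=\frac23$, and let the two entries $A_{Y_\pm Y_\pm}$ be arbitrary in $[3,4]$. Apart from these two entries, $A$ is odd-diagonal and has a polynomially bounded odd common denominator.

Take any set $T$ from Lemma 6, and add to it the species $0$ and the auxiliary species. By Lemmas 2–4 and Cramer's rule, all these sets are $K$-stable for a common $K\ge\max(\Gamma,\delta^{-2})$ with

$$\log K\le|\omega|^{O(1)}+O(\log h).$$

To verify this for the added species, note that at each such equilibrium $z$ we have $(Az)_{o_i}-(Az)_0\le-\delta$ for $i<h$, and

$$(Az)_{Y_\pm}-(Az)_0=-\mu/9+\tfrac23z_{(m,4)}+O(\mu/h^2). \tag{3.5}$$

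Thus the outputs have positive rates in the last configuration and negative rates in all others.

Put $E=K^{30\nu}$. We can now fix a polynomially bounded $h$ such that, for long $\omega$,

$$\exp((h-8)/6)\ge K^{10}E,\qquad 2^{2^m}\ge K^{20}. \tag{3.6}$$

Let $x^0$ arise from $z^0$ by moving the mass of species $0$ to $o_0$. We consider starting points with

$$|x(0)-x^0|\le\delta,\qquad \min_vx_v(0)\ge\exp(-h),\qquad x_{o_i}(0)\le2x_{o_l}(0)\ \text{ for }l<i. \tag{3.7}$$

The starting species turn these moderate depths into the large ones required by Lemma 1.

**LEMMA 7.** *Under (3.7), there is a time $\tau_0\ge K^{10}E$ at which all depths are at most $K$ on $T_0$ and lie in $[\tau_0/K,6\tau_0]$ outside $T_0$. Until then, the dormant mass is at most $\delta$.*

*Proof.* Let $\zeta$ be the dormant mass and $M$ the total mass of $o_0,\dots,o_h$. Put $\xi_i=x_{o_i}/M$ and $\bar\imath=\sum_ii\xi_i$. Let $t'\le\infty$ be the first time at which $\xi_h\ge1-1/h$.

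Suppose that $\zeta\le\delta$. Moving all mass outside $T_0$ to species $0$ changes $x'Ax$ by $O(h^2\delta)$. Since the objective never decreases, (3.3) shows that the resulting point is within $\mu/4$ of $z^0$, if $\delta$ is small enough. In particular, $M\ge\frac12$, and $x_v\ge\mu/2$ on $T_0\setminus\{0\}$.

Before $t'$, the species $o_0,\dots,o_{h-1}$ then have total mass at least $1/(2h)$. By (3.4), every dormant species has rate at most $-1/(4h)$. Hence the assumption on $\zeta$ persists, and $\zeta(t)\le\delta\exp(-t/(4h))$ up to $t'$.

Next, (3.4) gives

$$(Ax)_{o_{i+1}}-(Ax)_{o_i}=2\delta M\big(2(\bar\imath-i)+1+O(\delta)\big)+\tfrac23\zeta\,[i=h-1]. \tag{3.8}$$

If $t'$ were infinite, let $i<h$ be the least index with $\xi_i>0$ in the limit of the trajectory. Then (3.8) would be positive there, contradicting the inequality for limits quoted in Section 1. So $t'$ is finite.

To bound $t'$ from below, put $a=2\delta M/(Ax)_0\le1$. Let $B$ be the sum of $a$ over past time, and let $J$ be the $a$-weighted average of $\bar\imath$ over past time. By (3.8),

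$$\Delta\log(\xi_{i+1}/\xi_i)\le a\,(2(\bar\imath-i)+2)+\zeta\,[i=h-1].$$

Hence, for $l<i$ and up to time $t'$,

$$\frac{\xi_i}{\xi_l}\le\frac32\cdot\frac{\xi_i(0)}{\xi_l(0)}\exp\Big(B\sum_{k=l}^{i-1}(2(J-k)+2)\Big).$$

While $B\le2$ and $J\le1$, the case $l=0$ gives $\bar\imath=O(h^2\delta)<1$. Thus $J\le1$ as long as $B\le2$. For $B\ge1$, take $l=\lceil J\rceil+1$. Then $\xi_{l+d}\le3\exp(-d(d-1))$ for $d\ge1$, and so $\bar\imath\le J+6$. Consequently $\Delta J\le6\,\Delta\log B$ and $\bar\imath\le7+6\log B$. Since $\bar\imath(t')\ge h-1$, we obtain

$$t'\ge B(t')\ge\exp((h-8)/6).$$

Put $\tau_0=t'+\lfloor t'/(40h)\rfloor$. On $[t',\tau_0]$ the dormant depths remain at least $t'/(8h)$, so the bounds on $M$ and on $T_0\setminus\{0\}$ remain valid. By (3.8), the inequality $\xi_h\ge1-1/h$ persists, and every $\log(\xi_h/\xi_i)$ with $i<h$ grows at rate at least $\delta/2$. This proves the lower bounds on the depths. The upper bound $h+5\tau_0\le6\tau_0$ follows from (3.7). □

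**THEOREM 8.** *Let $x(0)$ satisfy (3.7). Under either (1.2) or (1.3), the trajectory converges to the vertex $Y_+$ of the simplex if $\omega\in\mathcal L$, and to the vertex $Y_-$ otherwise. Moreover, $x_{Y_+}+x_{Y_-}\le\delta$ up to time $2^{2^m}$.*

*Proof.* (i) *Legs and stages.* From $\tau_0$ on, we divide time into *legs*. At the start of a leg, choose

$$\theta\in\{K^{1+25i}:0\le i\le\nu\}$$

so that no depth of a core species lies in $(\theta,K^{25}\theta]$. This is possible by the pigeonhole principle. Let $T$ be the set of species of depth at most $\theta$, and let the leg last until the time $t_1$ of Lemma 1. The next set $T$ then contains the support of the previous equilibrium, together with a species that had positive rate there.

*Stage $s$* begins at the start $\tau_s$ of the first leg of that configuration, that is, when $v_s$ joins $T$ in stage $s-1$. Its length is $d_s=\tau_{s+1}-\tau_s$. We show by induction that in stage $s$ the set $T$ has the form given in Lemma 6, enlarged by $0$ and the auxiliary species. The hypotheses on its node set $Q$ are checked in (ii) and (iii), as part of the same induction.

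The induction hypothesis is that at time $\tau_s$ the starting species, the outputs, and the clock species outside $\sigma_{s-1}\cup\sigma_s$ have depth at least $K^2E$. For $s=0$ this follows from Lemma 7, with $\sigma_{-1}=\sigma_0$.

Suppose that $s$ is not the last stage. By Lemma 6, a node with positive rate stays present for the rest of the stage once it has joined $T$. So the stage has at most $\nu$ legs, and the errors in (2.1) add up to at most $E$. All species named in the induction hypothesis, except $v_{s+1}$, have rates at most $-1/K$. None of them joins $T$, and so $T$ keeps the required form until $v_{s+1}$ does.

Lemma 7 gives $d_0\ge\tau_0/K^2$. By Lemmas 5 and 6(a), the depth of $v_{s+1}$ rises in stage $s-1$ at least $20q$ times as fast as it falls in stage $s$. Allowing for the errors, we get

$$d_s\ge10q\,d_{s-1}\ge(10q)^s\,\tau_0/K^2\qquad(s\ge1). \tag{3.9}$$

At the end of the stage, each species that had negative rate throughout has depth at least $d_s/K-E\ge K^2E$. This renews the induction hypothesis. As there are at most $K$ stages, all errors from (2.1) together are at most $KE\le\tau_0$.

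Write $\varphi(g)=\log(1+\eta\vartheta g)$ for (1.2), and $\varphi(g)=\eta\vartheta g$ for (1.3). Put

$$R=\varphi(\rho),\qquad R_1=\varphi(\rho_1),\qquad D=-\varphi(-3\kappa\rho),\qquad D_1=-\varphi(-\rho_2).$$

We may assume that $K$ was chosen so that these numbers are at least $1/K$. Since $\varphi$ is almost linear on this range,

$$\chi=\frac DR\in[2\kappa,4\kappa],\qquad c=\frac R{R_1}\Big(1-\frac{D_1}D\Big)\in\Big[\frac12,\frac34\Big].$$

These constants are exactly the same in all active stages.

(ii) *Loading.* By Lemma 6(b), all nodes outside $L_1$ are present by time $K^2\tau_0$. For the rest of the loading stages, the rate of a node in $L_1$ depends only on its initial value, and the two rates differ by at least $1/K$. Two $N$-holding stages follow, to which Lemma 6(d) applies.

Let $\xi^{(j)}$ be the vector of network values after $j$ phases, with the above $c$. We have shown that, for $j=0$, the depths on $L_{j+1}$ at the start of the next active stage satisfy

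$$|u_v-a_j-U\chi^j\xi_v^{(j)}|\le K^3\tau_0, \tag{3.10}$$

where $a_j$ does not depend on $v$. There are more than $2^{m+1}$ loading stages, so (3.9) gives

$$U\ge(10q)^{2^m}\tau_0/K^3. \tag{3.11}$$

(iii) *One phase.* Consider a $k$-active stage $s$. Just before it, all nodes outside $L_k$ are present. Hence Lemma 6(c) applies to its first leg. It continues to apply, since $Q\cap L_k$ and the set of dead nodes can only grow.

Let $u_v$ be the depth of $v\in L_k$ at time $\tau_s$. No node has had a rate below $-10R$ at any equilibrium, so $u_v\le11R\tau_s$. Also $\tau_s\le3d_{s-1}$ and $R_1\ge0.99R$. Therefore all nodes of $L_k$ return within time $40d_{s-1}<d_s$. The stage ends with exactly $L_{k+1}$ absent, and Lemma 6(d) applies until the next active stage.

Measure time from $\tau_s$. The following formulae hold with errors of at most $K^2E$.

A parent $v$ of a max node $w$ returns at time $u_v/R$. The depth of $w$ grows at rate $D$ once its last parent has returned. At the end of the stage it is therefore

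$$Dd_s-\chi\max_v u_v.$$

If $w$ is a mean node, let $v$ be the parent that returns first, and let $v'$ be the other. Then $v$ returns at time $u_v/R$, and $v'$ returns $(u_{v'}-u_v)/R_1$ later. The depth of $w$ grows at rate $D_1$ between these events, and at rate $D$ afterwards. At the end of the stage it is

$$Dd_s-\chi M_c(u_v,u_{v'}).$$

The subsequent holding stages add a common amount to all depths in $L_{k+1}$.

Thus the new depths are $\chi$ times the result of one phase applied to the old depths, up to a common shift and an error of at most $\tau_0$. A phase is positively homogeneous and non-expansive in the maximum norm, and it turns common shifts into common shifts. Since $\chi<\frac12$, estimate (3.10) follows for all $j\le2^{m-1}$. For the last value of $j$, it holds at the start of the last stage.

(iv) *Reading the answer.* At every equilibrium considered, (3.4) gives

$$(Az)_{Y_+}-(Az)_{Y_-}=2\big((Az)_{w_+}-(Az)_{w_-}\big).$$

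Hence $r_{Y_+}-r_{Y_-}$ has the sign of $r_{w_+}-r_{w_-}$ and at least its modulus.

After time $K^2\tau_0$, the rates of $w_+$ and $w_-$ differ only between their two deaths, or their two returns, in an active stage. By (∗) and (3.10), each such interval before the last phase has length at most $3K^4\tau_0$. So the depths of the outputs differ by at most $K^6\tau_0$ when the last phase begins.

In that phase, (∗), (3.6) and (3.11) show that the two deaths are separated by at least

$$\frac{U(\chi/6)^{2^{m-1}}-3K^3\tau_0}D\ge K^{10}\tau_0.$$

The node $w_-$ dies first exactly if $\omega\in\mathcal L$. Let $Y$ be the output named in the theorem. It gains at least $K^9\tau_0$ over the other output, and afterwards their rates agree.

In the last stage only the outputs have positive rates, by (3.5) and Lemmas 5 and 6. We thus reach a time at which $x_Y\ge K^{-10}$ and $x_{(m,4)}\ge0.9\mu$, while the other output and the starting species have depth at least $E$.

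(v) *Convergence.* For the next $K$ units of time, the species of depth at least $E$ have total mass below $\exp(-K)$. Let $M$ be the mass of the core. As long as $x_{(m,4)}\ge\mu M/2$, every core species $v$ satisfies

$$(Ax)_Y-(Ax)_v\ge\tfrac23x_{(m,4)}-\tfrac19\mu M+x_Y-O(\mu/h^2)\ge\mu/5.$$

At this pace, $x_Y$ exceeds $0.99$ within time $O(\mu^{-1}\log K)=O(h/\mu)$, which is less than $K$.

On the other hand, $(Ax)_{(m,4)}-(Ax)_v\ge-O(\mu/h^2)$ for all core species $v$. During this period, $x_{(m,4)}/M$ therefore loses at most a fraction $O(1/h)$ of its value, and the condition above persists.

Once $x_Y\ge0.99$, we have $(Ax)_Y\ge2.9$ and $(Ax)_v\le2$ for all $v\ne Y$. Hence $x_Y\to1$. The assertion about time follows from Lemma 7, part (i) and (3.9). □

## 4. Predicting Evolution towards the Maximum Clique

We now replace each species by a class of vertices, and each entry of $A$ by an edge density.

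**THEOREM 9.** *Let $\alpha\in\{0,\frac12\}$ and $\mathcal L\in\mathrm{EXPTIME}$. From every sufficiently long word $\omega$, one can construct in polynomial time a graph $\mathcal G$ with two distinct maximal cliques $\sigma_+$ and $\sigma_-$, of which $\sigma_+$ is the unique maximum clique. For the matrix $A_{\mathcal G}+\alpha I$, the trajectory of (1.2), and likewise that of (1.3), starting at the barycentre has the following properties.*

(a) *It converges to the barycentre of $\sigma_+$ if $\omega\in\mathcal L$, and to the barycentre of $\sigma_-$ otherwise.*

(b) *Up to time $2^{2^{|\omega|}}$, no clique carries more than one tenth of the mass.*

*Proof.* Let $A$ be the matrix of Section 3, and let $d\geq h$ be a polynomially bounded odd common denominator of its specified entries. Put $n_0=2d$ if $\alpha=\frac12$, and $n_0=4d$ if $\alpha=0$.

Species $v$ becomes a class of $n_v=n_0k_v$ vertices, with $k_v$ odd. If $x_v^0>0$, let $k_v$ be an odd integer nearest to $100hx_v^0/\delta$. Put $k_{Y_+}=h$, and put $k_v=1$ for all remaining species. The class masses $n_v/\sum_un_u$ of the barycentre then satisfy (3.7).

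Number the vertices within each class. For $u\ne v$, join vertex $i$ of class $u$ to vertex $j$ of class $v$ if

$$(i+j)\bmod n_0<n_0A_{uv}/4.$$

The right-hand side is an integer, because $A_{uv}$ is even. Every vertex of class $u$ thus has exactly $n_vA_{uv}/4$ neighbours in class $v$.

For $v\ne Y_\pm$, the number $n_vA_{vv}/4-\alpha$ is an integer, because $A_{vv}$ and $k_v$ are odd. It is at most $n_v/2$, so we can put a regular bipartite graph of this degree on class $v$. The classes of $Y_\pm$ are made into complete graphs $\sigma_\pm$. This corresponds to the admissible entries

$$A_{Y_\pm Y_\pm}=4(n_{Y_\pm}-1+\alpha)/n_{Y_\pm}\in[3,4].$$

Suppose that a point of the simplex is constant on the classes, with class masses $x$. Then every vertex of class $u$ has payoff $(Ax)_u/4$ under $A_{\mathcal G}+\alpha I$. Hence the trajectory from the barycentre stays constant on the classes, and its class masses follow the replicator dynamics for $A/4$. The factor $\frac14$ does not affect (1.2) and only slows down (1.3). Assertion (a) now follows from Theorem 8.

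A clique contains at most two vertices of each bipartite class. Up to the time in (b), it therefore carries mass at most $\delta+2/n_0\le\frac1{10}$.

Finally, all off-diagonal entries of $A$ are less than $2$. So a vertex outside $\sigma_\pm$ is adjacent to fewer than half of the vertices of $\sigma_\pm$, and both cliques are maximal. A clique that is not contained in $\sigma_+$ has size at most

$$\tfrac12hn_0+n_0+2(\nu+h+1)<hn_0=\#\sigma_+ . \qquad\square$$

**COROLLARY 10.** *Fix $\alpha\in\{0,\frac12\}$ and one of the dynamics (1.2), (1.3).*

(a) *It is EXPTIME-hard to decide whether the trajectory for $A_{\mathcal G}+\alpha I$ from the barycentre converges to the barycentre of a maximum clique. This remains true if the maximum clique is unique and given, and convergence to a maximal clique is promised.*

(b) *There is a constant $c>0$ such that no deterministic algorithm solves this problem in time $O(2^{n^c})$ on graphs with $n$ vertices.*

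(c) *There is a constant $c>0$ such that, for infinitely many $n$, there is a graph with $n$ vertices on which no clique carries more than one tenth of the mass before time $2^{2^{n^c}}$.*

*Proof.* Part (a) follows from Theorem 9; the finitely many short words are mapped to fixed instances. By the time hierarchy theorem, some $\mathcal L\in$ EXPTIME cannot be decided in time $O(2^{|\omega|})$. Its graphs have at most $|\omega|^a$ vertices for some constant $a$. Parts (b) and (c) follow with $c=1/(2a)$. □

Unless PSPACE = EXPTIME, no method with polynomial memory can therefore reproduce the outcome of the dynamics, however long it is allowed to run. For $\alpha=\frac12$, this is not caused by spurious solutions or by vanishing principal minors: the former are excluded by [4, Theorem 9], and the latter by Lemma 3.

The results concern the worst case and exact arithmetic, so they do not conflict with the simulations in [4] and [13]. Theorem 9 also uses the fact that the prescribed starting point is constant on the classes. We do not know whether a comparable result holds on graphs for a random starting point, and we have not proved a matching upper bound on the complexity of prediction.

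## Appendix: Lemma 11

*Let $\mathcal L\in\mathrm{EXPTIME}$. From $\omega$ one can construct in polynomial time a network, a polynomially bounded $m\ge|\omega|$ with $N\mid2^{m-1}$, initial values in $\{0,1\}$ on $L_1$, and copies $w_\pm\in L_1$ with no mean node as a child, such that (∗) holds for every $c\in[\frac12,\frac34]$.*

*Proof.* We first construct a $(\max,+)$-circuit, in the spirit of [3] and with the stack encoding of [14].

Take a machine with two binary stacks that has $\omega$ in its finite control. Arrange that it starts with empty stacks, never pops an empty stack, and rests in an accepting or rejecting state after at most $2^p$ steps. Here $p\ge|\omega|$ is polynomially bounded. Represent the state by indicator variables, and a stack $b_1b_2\dots$ by

$$X=\sum_i(2b_i+1)4^{-i}.$$

With $\operatorname{sat}(\xi)=\min(1,\max(0,\xi))$, the top bit is $\operatorname{sat}(4X-2)$. The indicator of a transition rule is a minimum of three Boolean values, and the new state indicators are maxima of rule indicators. Each rule proposes one of the stack values $X$, $(X+2b+1)/4$ or $4X-2b-1$. The new stack value is the maximum, over all rules, of the minimum of the indicator and the proposal.

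Add a step counter $k$. From the updated counter and the updated indicators of acceptance and rejection, compute the output

$$\min\big(\mathrm{acc},\operatorname{sat}(k-2^p+1)\big)-\min\big(\mathrm{rej},\operatorname{sat}(k-2^p+1)\big).$$

It is $0$ before step $2^p$. At that step it is $1$ if $\omega\in\mathcal L$, and $-1$ otherwise.

Replace the constant $1$ by a variable, and multiply all variables by $4$ in each step. One step is then a circuit of polynomial size over $+$, $-$ and $\max$, without constants. To remove subtraction, write each value as $\xi^+-\xi^-$ and use

$$\max(\xi,\zeta)=\max(\xi^++\zeta^-,\ \zeta^++\xi^-)-(\xi^-+\zeta^-).$$

The initial values lie in $\{0,1\}$. Let $w_-$ and $w_+$ represent the positive and the negative term of the output, respectively. Arrange the circuit in levels, and carry along one variable that is always $0$.

We next translate the circuit into a network. Consider a block of four layers in which the first and the last layer consist of copies. Such a block can perform in parallel any number of the operations

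$$\text{identity},\quad\max,\quad\min,\quad M_c,\quad M_{1-c}.$$

Indeed, a gate in the third layer produces $\max$ or $M_c$, and a gate in the second layer produces $\min$ or $M_{1-c}$. All other nodes are copies, and these supply private parents for the mean nodes.

Distinguishing the cases $\xi\le\zeta$ and $\xi\ge\zeta$ shows that

$$\Lambda(\xi,\zeta):=\max\Big(M_{1-c}\big(\min(\xi,\zeta),\xi\big),\ \min\big(M_c(\xi,\max(\xi,\zeta)),\,\zeta\big)\Big)=(1-c)\xi+c\zeta.$$

Consequently,

$$\Lambda\big(\Lambda(0,\xi),\Lambda(\zeta,0)\big)=c(1-c)(\xi+\zeta).$$

A bounded number of blocks therefore evaluates one level of the circuit, with all results multiplied by $c(1-c)>\frac16$. For a max gate, this factor is obtained by adding $0$ to the result. The wiring does not depend on $c$.

Pad with identity blocks until the number $N$ of layers is a power of two, and identify the last layer with $L_1$. Define $m$ by $2^{m-1}=2^pN$. Each passage through the network performs one step of the machine, and there is at most one factor $c(1-c)$ per phase. This proves (∗). □
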